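# How Many Bernoulli Templates Can Two-Round EM Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu, Wu and Wu [1] gave a guarantee for learning $k$ Bernoulli templates on $n$ binary features by a two-round EM algorithm, under conditions that force $k<n$. We determine how large $k$ can be. Take $k=e^{Rn}$ random templates and any noise level $q<1/2$, and let $C(q)$ be the capacity of the binary symmetric channel. The algorithm recovers almost all templates, with their weights, if $R<C(2q(1-q))$, and almost none if $R$ is larger. It recovers every template if $R<\min\{C(2q(1-q)),\,C(q)/2\}$, and this threshold is also sharp. Both thresholds hold for every sample size from $kn^5$ upward. The first cannot be raised by a better pruning rule, or by any fixed number of further rounds that discard starved templates. Exhaustive search exceeds both thresholds at every noise level.

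## 1 Introduction

Performance guarantees for the EM algorithm usually give sufficient conditions with large or unspecified constants. They do not say where the algorithm stops working, or which of its steps fails first. This matters when a mixture has many components, because the constant then determines the exponent of the number of components that can be learned.

Dasgupta and Schulman [2] introduced two-round EM for Gaussian mixtures. It takes somewhat more than $k$ training examples as initial centers, runs one round of EM, prunes to $k$ centers, and runs a second round. They proved that it succeeds for well separated components in dimension much larger than $\ln k$. Barbu, Wu and Wu [1] adapted it to Bernoulli templates, which are binary vectors observed through independent bit flips. Their theorem requires $n>6k/\delta$, where $\delta$ is the failure probability. For templates that differ in half of their coordinates it also requires $q<1/8$.

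Later work on Gaussian mixtures proves convergence of EM from a good initialization at separation of order $\sqrt{\ln k}$ [3], and exhibits mixtures on which random initialization fails [4, 5]. Closest to our setting, Romanov, Bendory and Ordentlich [6] consider exponentially many random centers. They prove that the centers can be learned as efficiently as from labeled data below the capacity of the Gaussian channel, and not above it. Their algorithm starts with an exhaustive search. We know of no earlier result that gives the exact exponent of the number of components that EM can learn when started from data points.

We therefore ask: how many templates can the algorithm of [1] learn from $n$ features? There are two answers, one for most templates and one for all of them.

For most templates, the exponent is the capacity of two noisy channels in series. The first round compares one noisy copy of a template with another, so the noise acts twice. The same quantity is the identification capacity of a biometric system with noisy enrollment [7]. That result concerns a single matching step. We show that averaging, pruning and iterating do not improve on it, however many examples there are. Above the threshold, almost every fitted template either starves or stays near its initial example. A similar persistence of initial templates is known for EM run on pure noise [8].

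For all templates there is a second obstruction, at half the channel capacity. Some initial example then lies unusually close to two templates and merges their clusters. The factor one half comes from counting pairs, as it does for the minimum distance of a random code [9].

The analysis in [1] uses the fact that all distances between examples are close to their expectations. With exponentially many templates this is false. Exponentially many examples can be misassigned, and the estimated noise level can even be zero. We bound instead the misassigned weight that reaches each individual template. These bounds must be uniform, because pruning and both rounds use the same data.

Section 2 describes the algorithm and states the theorems. Sections 3 and 4 state the intermediate results and deduce the theorems from them. Section 5 compares the thresholds with those of two other procedures, and Section 6 discusses what remains open. The propositions are proved in the appendix.

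## 2 Two-round EM with sharp thresholds

### 2.1 Model and algorithm

We code bits as signs, so $\Omega=\{-1,1\}^n$. For $v,v'\in\mathbb R^n$ put
$$\langle v,v'\rangle=\frac1n\sum_s v(s)v'(s),\qquad \|v\|=\frac1n\sum_s|v(s)|=\max_{\sigma\in\Omega}\langle\sigma,v\rangle .$$
We call $\langle v,v'\rangle$ the correlation of $v$ and $v'$.

Fix $q\in(0,1/2)$, $R\in(0,\ln2)$ and $\delta\in(0,1)$. The templates $P_1,\dots,P_k$, with $k=\lceil e^{Rn}\rceil$, are independent and uniform on $\Omega$. Each of $m\ge kn^5$ independent examples is generated by choosing a uniform label $i$ and flipping each coordinate of $P_i$ independently with probability $q$.

Given fitted templates $T_y\in[-1,1]^n$, weights $w_y$ and a parameter $\beta$, a *round* of EM computes
$$p_y(x)=\frac{w_y e^{\beta n\langle x,T_y\rangle}}{\sum_{y'}w_{y'}e^{\beta n\langle x,T_{y'}\rangle}},\qquad w_y^{\rm new}=\frac1m\sum_x p_y(x),\qquad T_y^{\rm new}=\frac{\sum_xp_y(x)\,x}{\sum_xp_y(x)},$$
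where $x$ runs over the examples. This is the round of [1] with noise estimate $q_0$ given by $\tanh\beta=1-2q_0$, because the $\ell_1$ distance used there equals $n(1-\langle x,T_y\rangle)/2$.

**Algorithm 1 (two-round EM [1]).**

1. Choose $l=\lceil4k\ln(2k/\delta)\rceil$ examples at random, called *seeds*. For each seed $y$ put $T_y^{(0)}=y$ and $w^{(0)}_y=1/l$.
2. Define $\beta\ge0$ by setting $\tanh^2\beta$ equal to the largest correlation between two seeds.
3. Run one round, obtaining $p^{(1)}_y,w^{(1)}_y,T^{(1)}_y$.
4. Discard the *starved* seeds, those with $w^{(1)}_y<1/(4l)$. The others are *survivors*.
5. Keep $k$ survivors. Start from any one, and repeatedly add the one whose template is farthest, in the norm $\|\cdot\|$, from the set already kept.
6. Give each kept template weight $1/k$ and run one round, obtaining $p^{(2)}_y,w^{(2)}_y,T^{(2)}_y$. Round the coordinates of $T^{(2)}_y$ to signs.

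Ties are broken arbitrarily. If fewer than $k$ seeds survive, all are kept. If $\beta=\infty$, the formula for $p_y$ is read as a limit. Examples that coincide as vectors are still counted separately.

We measure success in two ways. A true template is *recovered* if some final template rounds to it and has weight in $[\frac1{2k},\frac3{2k}]$. We write $N$ for the number of distinct recovered templates. The *purity*, which is the criterion used in the experiments of [1], is computed from the last round:
$$\text{Purity}=\frac1m\sum_y\max_i\sum_{x\text{ with label }i}p_y(x).$$

### 2.2 Notation

- $\rho=1-2q$ and $\psi(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)$.
- $C=\psi(\rho)$ is the capacity at noise level $q$, and $C_2=\psi(\rho^2)$ is the capacity at noise level $2q(1-q)$.
- $g\in(0,1)$ solves $\psi(g)=R$, and $b=\operatorname{artanh}g$. Thus $R<C_2$ means $g<\rho^2$.
- $S_i$ is the set of examples with label $i$. *Cluster $i$* consists of $P_i$ and $S_i$, and is the *home* of each of these vectors.
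- Each example has *mass* $k/m$, and $\nu_i(\phi)=\frac km\sum_{x\in S_i}\phi(x)$. A seed survives if it receives mass at least $k/(4l)$, which is of order $1/n$.
- $\tau=n^{-3}$.
- "W.h.p." means with probability at least $1-e^{-cn}$ for some $c>0$ and all large $n$. The constants $c$, and those in $O(\cdot)$, may depend on all fixed parameters but not on $n$ or $m$.

### 2.3 Main results

**Theorem 1 (most templates).** Algorithm 1 satisfies the following w.h.p.

a) If $R<C_2$, then $N\ge k(1-O(n^{-2}))$ and $\text{Purity}\ge1-O(n^{-3})$.

b) If $R>C_2$, then $N\le ke^{-cn}$ and $\text{Purity}=O(1/n)$.

**Theorem 2 (all templates).** Algorithm 1 satisfies the following w.h.p.

a) If $R<\min\{C_2,C/2\}$, then $N=k$. After relabeling, every coordinate of $T_i^{(2)}-\operatorname{mean}(S_i)$ is $O(1/n)$, for all $i$.

b) If $C/2<R<C_2$, then one final template receives all but a fraction $O(n^{-3})$ of each of two different clusters, and $N<k$.

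Together with Theorem 1b, this shows that the threshold for $N=k$ is $\min\{C_2,C/2\}$.

Theorem 1b holds for a wider class of algorithms. Fix $r\ge1$ and $\beta_0>0$. An *$r$-round seeded procedure* starts with the $l$ seeds as templates and runs $r$ rounds. Between rounds it must discard the templates whose new weight is below $1/(4l)$. Before each round it may discard further templates, may round all templates to signs, and may choose any $\beta\ge\beta_0$. It may also choose any weights that are at least $1/(4l)$ and have sum at most one. These choices may depend on the data and even on the true templates.

**Theorem 3.** Let $R>C_2$ and $\epsilon>0$. W.h.p., every $r$-round seeded procedure has $N\le ke^{-cn}$ and $\text{Purity}=O(1/n)$. Moreover, all but $ke^{-cn}$ of its final templates either have weight below $1/(4l)$, or round to a vector that differs from their seed in at most $\epsilon n$ coordinates.

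The exceptional probabilities are exponentially small, so $e^{o(n)}$ restarts change neither threshold.

### 2.4 Sketch of the proof

A typical example has correlation about $\rho^2$ with the seeds of its own cluster, and about $g$ with the best foreign seed. If $g<\rho^2$, the stray examples are spread so thinly that no seed collects a noticeable mass of them. Each survivor then moves to an average of the cluster means near it.

A seed resembles a noisy copy of a given foreign template with probability about $e^{-nC}$, and there are about $k^2$ such pairs. If $2R<C$ this never happens. If $2R>C$, some seed captures two clusters, and we show that pruning must keep it.

If $g>\rho^2$, a typical seed $y$ collects small contributions from many clusters, and their average is close to a multiple of $y$. A covering property shared by all large sets of seeds lets us repeat this argument after arbitrary pruning.

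## 3 Basic facts

For $x$ uniform on $\Omega$ and $v\in\Omega$, uniformly in $t\in[0,1]$,
$$e^{-n\psi(t)-o(n)}\le\Pr(\langle x,v\rangle\ge t)\le e^{-n\psi(t)}.\tag{3.1}$$
For $t\in[0,1)$, the product distribution with mean $tv$ has density
$$L_{t,v}(x)=\prod_s(1+t\,x(s)v(s))=e^{n[\psi(t)+(\langle x,v\rangle-t)\operatorname{artanh}t]}\tag{3.2}$$
with respect to the uniform distribution. In particular, $\mathbb E\,e^{bn(\langle x,v\rangle-g)}=e^{-Rn}$ for uniform $x$.

If $x\in\Omega$ has independent coordinates and $\sigma\in\Omega$, Hoeffding's inequality gives
$$\Pr(\langle\sigma,x-\mathbb Ex\rangle>\epsilon)\le e^{-n\epsilon^2/2}.\tag{3.3}$$
If $X_j\in[0,B]$ are independent, then $\mathbb Ee^{X_j/B}\le e^{2\mathbb EX_j/B}$, so
$$\Pr\Big(\sum X_j\ge2\sum\mathbb EX_j+Bz\Big)\le e^{-z}.\tag{3.4}$$
Finally, in a round with equal weights, for all $y,y'$ and every finite $\beta'\in[0,\beta]$,
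$$p_y(x)\le\min\{1,e^{\beta'n\langle x,T_y-T_{y'}\rangle}\}.\tag{3.5}$$

**Proposition 1.** For every $\epsilon>0$, w.h.p. the following hold for all $i$.

a) $S_i$ has mass within $1/n$ of $1$, and contains between $1$ and $3l/k$ seeds.

b) Some seed $y\in S_i$ has $\langle y,P_i\rangle\ge\rho-\epsilon$.

c) Every coordinate of $\operatorname{mean}(S_i)-\rho P_i$ has absolute value at most $\epsilon$.

d) For every $\sigma\in\Omega$, the examples $x\in S_i$ with $|\langle\sigma,x-\rho P_i\rangle|>\epsilon$ have mass at most $\tau$.

From now on, probabilities are computed conditionally on labels and seed positions that satisfy a). The clusters are then independent. Given the bit flips, each single example is uniform on $\Omega$.

**Proposition 2 (covering).** For every $\eta>0$ there is $c>0$ such that w.h.p. the following holds. Let $A$ be any set of at least $ke^{-cn}$ seeds, and let $t\in[0,g]$ be a multiple of $1/n$. Then, outside a set of examples of mass at most $ke^{-cn/2}$,
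$$\#\{y\in A:\langle x,y\rangle\ge t-\eta\}\ge e^{n(R-\psi(t)-\eta)}.$$

Since Prop. 2 holds for all $A$ at once, it applies to the result of any pruning rule.

## 4 Key steps of the proof

In Sections 4.1–4.4 we assume $R<C_2$, except in Prop. 3a. We put $\theta=(\rho^2-g)/4$ and fix $\gamma>0$ such that
$$\rho(\rho-2\gamma)>g,\qquad\gamma\le(1-\rho)/8.$$
In particular, $\psi(\rho-2\gamma)>R$.

### 4.1 Initialization

A seed $y$ is *linked* to cluster $i$ if $i$ is its home or $\langle y,P_i\rangle\ge\rho-\gamma$. A link to a foreign cluster is a *crossing*, and it *involves* that cluster and the home of the seed. Cluster $i$ is *clean* if no crossing involves it and $\langle P_i,P_j\rangle<\rho$ for all $j\ne i$.

For a set $J$ of one or two clusters, let $\bar P_J$ be the average of their templates, and put
$$F_J(x)=\sum_{h\notin J}e^{bn(\langle x,P_h\rangle-g)}.$$
This measures the competition for $x$ from the other templates. We call $J$ *quiet* if $\sum_{i\in J}\nu_i(F_J)\le e^{b\theta n}$.

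**Proposition 3.**

a) For every $R$ and $\epsilon>0$, w.h.p. $\tanh\beta\ge\rho-\epsilon$. If $R<C_2$, then w.h.p. $\beta\ge b/\rho$.

b) The expected numbers of crossings and of unclean clusters are $O(nk^2e^{-n\psi(\rho-\gamma)})$.

c) A fixed $J$ is quiet w.h.p., conditionally on any values of its own clusters.

By Markov's inequality, w.h.p. all but $ke^{-cn}$ clusters are clean and quiet. If $2R<\psi(\rho-\gamma)$, then w.h.p. all clusters are clean.

### 4.2 First round of EM

The next statement is used in both rounds. The *centers* are either the seeds, in which case $\lambda=\rho$, or the true templates, in which case $\lambda=1$. A center $y$ is linked to cluster $i$ if $i$ is its home or $\langle y,P_i\rangle\ge\lambda-\gamma$.

**Proposition 4 (stray mass).** There is $\eta>0$ such that w.h.p. the following holds. Let $p_y\ge0$ be any functions indexed by the centers, with $\sum_yp_y\le1$ and
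$$p_y(x)\le e^{bn(\langle x,y-y'\rangle+\eta)}\quad\text{for all centers }y,y'\text{ and all }x.$$
Then every center receives mass $O(n^{-2})$ in total from the clusters not linked to it. Every cluster sends mass $O(1/n)$ in total to the centers not linked to it.

The first bound is smaller than the starvation threshold by a factor of order $n$, which gives the following description of the survivors.

**Proposition 5.** For every $\epsilon>0$, w.h.p. the following hold.

a) For each survivor $y$ there is a probability vector $(\alpha_{yi})_i$, supported on the clusters linked to $y$, such that $\|T_y^{(1)}-\rho\sum_i\alpha_{yi}P_i\|\le\epsilon$. For every $i$, $\sum_y\alpha_{yi}=O(n)$.

b) Every clean cluster contains a survivor.

### 4.3 Pruning

**Proposition 6.** Let $U$ be the number of unclean clusters. W.h.p. at least $k-O(n)U$ clean clusters contain exactly one kept seed.

Above half the capacity, pruning also keeps a template that merges two clusters.

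**Proposition 7 (merged pair).** Let $C/2<R<C_2$, and let $\gamma$ and $\epsilon$ be small enough. W.h.p. there are a quiet pair $J=\{i,j\}$ with $\langle P_i,P_j\rangle\ge\rho^2$ and a kept seed $y$ such that $\|T_y^{(1)}-\rho\bar P_J\|\le\epsilon$, and no other survivor is linked to $i$ or $j$.

### 4.4 Second round of EM

**Proposition 8.** For small enough $\epsilon$, w.h.p. the following holds. Let $y$ be a kept seed, and let $J$ be a quiet set of one or two clusters, none of which is linked to another kept seed. Suppose that $\|T_y^{(1)}-\rho\bar P_J\|\le\epsilon$ and that $\langle P_i,\bar P_J\rangle\ge\rho$ for $i\in J$. Then $\nu_i(1-p_y^{(2)})\le3\tau$ for $i\in J$.

So the second round preserves merged pairs as well as correct clusters.

### 4.5 Rounds above the threshold

Now let $R>C_2$. Since $g>\rho^2$, we can fix $\kappa$ with $\max\{\rho,g\}<\kappa<\min\{1,g/\rho\}$. A seed $y$ is *ordinary* if $\langle y,P_i\rangle\le\kappa$ for all $i$. By (3.1) and (3.3), a given seed is ordinary w.h.p. Hence w.h.p. all but $ke^{-cn}$ seeds are ordinary.

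**Proposition 9.** Let $u_0\in(0,1]$ and $u_1=\frac12\min\{g,\tanh(\beta_0u_0)\}$. For every $\epsilon>0$ there is $\eta>0$ such that w.h.p. the following holds.

Consider any round with $\beta\ge\beta_0$ and with weights that are at least $1/(4l)$ and have sum at most one. Let $A$ be a set of ordinary seeds whose templates satisfy $\|T_y-uy\|\le\eta$ for a common $u\in[u_0,1]$. The other templates are arbitrary. Then there is $t\in[u_1,g]$ such that all but $ke^{-cn}$ of the seeds $y\in A$ satisfy:

a) $\max_i\nu_i(p_y)=O(n^{-2})$;

b) if $w_y^{\rm new}\ge1/(4l)$, then $\|T_y^{\rm new}-ty\|\le\epsilon$.

The three theorems now follow.

*Proof of Theorem 3.* We may assume $\epsilon<(1-\kappa)/2$. Put $u_0=1$ and $u_j=\frac12\min\{g,\tanh(\beta_0u_{j-1})\}$. If $\|T-ty\|\le\epsilon'$, then the rounding of $T$ differs from $y$ in a fraction at most $\epsilon'/t$ of the coordinates, and so lies within $2\epsilon'/t$ of $y$.

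Put $\epsilon_r=u_r\epsilon$. For $j=r,\dots,1$, let $\eta_j$ be given by Prop. 9 for $u_{j-1}$ and $\epsilon_j$, and put $\epsilon_{j-1}=u_{j-1}\eta_j/2$. We start with all ordinary seeds, for which $T_y=y$, and apply Prop. 9 in each round. Starved seeds are discarded, so conclusion b) in one round gives the hypothesis of the next, whether or not the templates are rounded. Thus a) and b) hold in the last round for all but $ke^{-cn}$ templates.

Conclusion b) gives the assertion about distances to seeds. An ordinary seed differs from every true template in at least $(1-\kappa)n/2>\epsilon n$ coordinates, so $N\le ke^{-cn}$. Conclusion a) gives $\text{Purity}\le(l/k)\,O(n^{-2})+2e^{-cn}=O(1/n)$. $\Box$

*Proof of Theorem 1.* Part b) follows from Theorem 3 and Prop. 3a.

For a), Props. 3 and 6 show that all but $ke^{-cn}$ clusters are clean and quiet and contain exactly one kept seed $y_i$. By Prop. 5a, Prop. 8 applies to each of them with $J=\{i\}$. So all the mass, apart from $O(k\tau)$, goes from these clusters to their own kept seeds. This proves the purity bound.

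It also shows that all but $O(kn^{-2})$ of the $y_i$ receive foreign mass at most $1/n$. Each such $y_i$ has weight $(1+O(1/n))/k$, and its template is within $O(1/n)$ of $\operatorname{mean}(S_i)$ in every coordinate. By Prop. 1c it rounds to $P_i$. Clean clusters have distinct templates, so the bound on $N$ follows. $\Box$

*Proof of Theorem 2.* a) Choose $\gamma$ so that also $2R<\psi(\rho-\gamma)$. Then all clusters are clean. By Props. 5 and 6, each has exactly one kept template $T_i^{(1)}$, and $\|T_i^{(1)}-\rho P_i\|\le\epsilon$. By (3.5) with $\beta'=b/\rho$,
$$p_i^{(2)}(x)\le e^{bn(\langle x,P_i-P_j\rangle+2\epsilon/\rho)}\quad\text{for all }i,j.$$
For small $\epsilon$, Prop. 4 applies with the true templates as centers. There are no foreign links, because $\langle P_i,P_j\rangle<\rho<1-\gamma$ for $i\ne j$. So each template misses mass $O(1/n)$ of its own cluster and receives foreign mass $O(n^{-2})$. The claim follows from Prop. 1a and 1c.

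b) The pair in Prop. 7 satisfies $\langle P_i,\bar P_J\rangle=\langle P_j,\bar P_J\rangle\ge(1+\rho^2)/2\ge\rho$, so Prop. 8 applies. The template of $y$ then has weight at least $(2-o(1))/k$. There are at most $k-1$ other final templates, so $N<k$. $\Box$

## 5 Comparisons

The table evaluates the thresholds, in nats per feature. Numerically, $C_2$ and $C/2$ cross near $q=0.136$.

| $q$ | channel capacity $C$ | most templates, $C_2$ | all templates, $\min\{C_2,C/2\}$ |
|---|---|---|---|
| 0.01 | 0.637 | 0.596 | 0.319 |
| 0.1 | 0.368 | 0.222 | 0.184 |
| 0.2 | 0.193 | 0.066 | 0.066 |
| 0.3 | 0.082 | 0.013 | 0.013 |

### 5.1 Exhaustive search

The following is a binary version of the search in [6]. We include it only to show that the losses in the table are due to the algorithm.

**Proposition 10.** Let $R<C$ and let $q$ be known. An exhaustive search outputs w.h.p. a set that differs from $\{P_1,\dots,P_k\}$ in at most $ke^{-cn}$ elements. If also $R<\frac12\ln2$, the two sets are equal w.h.p.

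Both ranges are strictly larger than those of Algorithm 1, for every $q$. As $q\to1/2$, the search needs about $2\ln k/\rho^2$ features, whereas two-round EM needs about $2\ln k/\rho^4$.

### 5.2 Starved seeds

The lower bound on the weights in Prop. 9 is necessary. With exponentially more examples, seeds of very small weight can learn beyond $C_2$.

**Proposition 11.** Let $R<C_2+\rho(1-\rho)\operatorname{artanh}(\rho^2)$. There are constants $\beta$ and $K$ with the following property. Suppose $m\ge e^{Kn}$. Give each seed weight $e^{-Kn}$, give the remaining weight to one extra template $T=0$, and run one round. Then w.h.p. all but $ke^{-cn}$ seeds yield a template that rounds to the true template of their home.

## 6 Discussion

Two-round EM learns exponentially many Bernoulli templates at every noise level below $1/2$. Both of its limits come from the initialization: a seed carries its own noise, and it may happen to resemble two templates.

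The negative results concern the fitted mixture and the clustering it induces. They make no claim about where templates of negligible weight lie, and Prop. 11 shows that such templates can be informative. We do not know the threshold for EM run over many rounds without discarding them. We also leave open the boundary rates $R=C_2$ and $R=C/2$, unequal mixing weights, and sparse templates such as the image sketches of [1]. The factor $n^5$ in the sample size has not been optimized.

## Appendix: Proofs

*Proof of Prop. 1.* The size of $S_i$ is binomial with mean $m/k\ge n^5$, so a relative deviation of $1/n$ has probability at most $2e^{-n^3/3}$. By (3.4), $S_i$ contains $3l/k$ or more seeds with probability at most $e^{-l/k}\le k^{-4}$. Each seed lies in $S_i$ and satisfies the inequality in b) with probability at least $1/(2k)$. So b) fails for $i$ with probability at most $e^{-l/(2k)}\le k^{-2}$. A union bound proves a) and b).

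Part c) follows from Hoeffding's inequality and a union bound over $kn$ coordinates. For d), condition on the labels and templates. Use (3.3), and then (3.4) with $B=n^{-5}$ and $z=2n$. The mass in question exceeds $8e^{-n\epsilon^2/2}+2n^{-4}$ with probability at most $e^{-2n}$, and there are at most $4^n$ pairs $(i,\sigma)$. $\Box$

*Proof of Prop. 2.* We may assume that $\eta\le1$ and $c=\eta^2/100<R$. It suffices to treat sets $A$ of size $k'=\lceil ke^{-cn}\rceil$. Put $n_A(x)=\#\{y\in A:\langle x,y\rangle\ge t\}$.

Each cluster contains at most $3l/k$ seeds. Apply (3.4) over the clusters with $z=n$, counting all seeds. Since $\psi(t)\le R$, w.h.p. for all $x\in\Omega$, all $t$ and all $A$,
$$n_A(x)\le2le^{-n\psi(t)}+3nl/k\le n^3e^{n(R-\psi(t))}.\tag{A.1}$$

Now fix $t$ and the positions of the seeds in $A$. Condition on their home clusters, and suppose that this $A$ satisfies (A.1). The average of $n_A$ over $\Omega$ is $k'e^{-n\psi(t)-o(n)}$. Hence
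$$G=\{x:n_A(x)\ge e^{n(R-\psi(t)-\eta)}\}$$
has uniform measure at least $e^{-2cn}$.

We use the standard blowing-up argument. By McDiarmid's inequality [10], the Hamming distance from a uniform point to $G$ deviates from its mean by $zn$ in a given direction with probability at most $e^{-2z^2n}$. The distance vanishes on $G$, so its mean is at most $n\sqrt c=\eta n/10$. The set $H$ of points at distance more than $\eta n/2$ from $G$ therefore has measure at most $e^{-32cn}$. Every point outside $H$ satisfies the required inequality.

The clusters on which we conditioned have mass at most $2k'$. The others are independent of each other and of $H$. By (3.4) with $B=2$ and $z=nk'$, the total mass in $H$ is at most
$$2k'+2ke^{-32cn}+2nk'\le ke^{-cn/2},$$
except with probability $e^{-nk'}$. For large $n$ there are at most $(n+1)2^{nk'}$ pairs $(A,t)$, and a union bound completes the proof. $\Box$

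*Proof of Prop. 3.* a) Since $l>k$, two seeds share a label. By (3.3), w.h.p. their correlation is within any fixed distance of $\rho^2$. This gives the first claim. The second follows from $b<\operatorname{artanh}(\rho^2)\le\rho\operatorname{artanh}\rho$.

b) By (3.1), the expected number of crossings is at most $lke^{-n\psi(\rho-\gamma)}$. The expected number of pairs with $\langle P_i,P_j\rangle\ge\rho$ is at most $k^2e^{-n\psi(\rho)}$. Each crossing or pair accounts for at most two unclean clusters.

c) By (3.2), $\mathbb EF_J(x)\le ke^{-Rn}\le2$ for every fixed $x$. Apply Markov's inequality. $\Box$

*Proof of Prop. 4.* Put $a=\rho(\lambda-\gamma/2)$, so that $a>g$. Call an example *anchored* if it has correlation at least $a$ with some center of its own cluster. This depends only on the bit flips. By (3.3), a given example is unanchored with probability at most $e^{-c_1n}$, where $c_1=\rho^2\gamma^2/8$. By Prop. 1b and 1d, the unanchored examples of each cluster have mass at most $\tau$. Choose
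$$0<\eta<\min\{g,\ a-g,\ \rho\gamma/8,\ c_1/(2b)\}.$$

Taking one center from each cluster gives $k$ independent uniform points. So every $x\in\Omega$ has correlation at least $g-\eta$ with some center, except with probability $2^n\exp(-ke^{-n\psi(g-\eta)-o(n)})$. Put $a(x)=a$ for anchored examples and $a(x)=g-\eta$ for the others. Then $p_y\le\phi_y$ on the examples, where
$$\phi_v(x)=\min\{1,e^{bn(\langle x,v\rangle-a(x)+\eta)}\},\qquad v\in\Omega.$$
If $\langle v,P_i\rangle<\lambda-\gamma$, then Prop. 1d gives $\langle x,v\rangle\le a-\rho\gamma/4$ on $S_i$ outside mass $\tau$. In that case
$$\nu_i(\phi_v)\le2\tau+2e^{-b\rho\gamma n/8}\le3\tau.\tag{A.2}$$

*Mass received.* For fixed $v$, the variables $\min\{\nu_i(\phi_v),3\tau\}$ are independent. Conditioning on the bit flips and using (3.2), the sum of their means is at most
$$ke^{-Rn}\big(e^{-bn(a-g-\eta)}+e^{-c_1n+2b\eta n}\big)\le e^{-cn}.$$
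By (3.4) with $z=n$, w.h.p. their sum is $O(n\tau)$ for all $v\in\Omega$. By (A.2), the truncation does not affect unlinked clusters. This proves the first bound.

*Mass sent.* Condition on cluster $i$, and let $\nu_i'$ be the restriction of $\nu_i$ to anchored examples. For $j\ne i$, let $Z_j$ be the sum of $\min\{\nu_i'(\phi_y),3\tau\}$ over the centers $y$ of cluster $j$. The $Z_j$ are independent and bounded by $O(n\tau)$. The sum of their means is at most $2le^{-Rn}e^{-bn(a-g-\eta)}\le e^{-cn}$. By (3.4) with $z=n$, w.h.p. $\sum_jZ_j=O(n^2\tau)$ for every $i$. Again the truncation does not affect unlinked centers. The unanchored examples add at most $\tau$, because $\sum_yp_y\le1$. $\Box$

*Proof of Prop. 5.* By (3.5) and Prop. 3a, Prop. 4 applies to $p_y=p_y^{(1)}$. Also, by (3.1) and (3.4), w.h.p. every $v\in\Omega$ has correlation at least $\rho-\gamma$ with at most $n+2$ templates. So each seed is linked to $O(n)$ clusters.

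a) Let $W\ge k/(4l)$ be the mass received by a survivor $y$, and let $W'=W-O(n^{-2})$ be the part from linked clusters. Put $\alpha_{yi}=\nu_i(p_y)/W'$ for those clusters. Since $1/W'=O(n)$, we have $\sum_y\alpha_{yi}=O(n)$. For every $\sigma\in\Omega$, Prop. 1d gives
$$W\langle\sigma,T_y^{(1)}\rangle\le W'\Big(\rho\sum_i\alpha_{yi}\langle\sigma,P_i\rangle+\epsilon/2\Big)+O(n\tau)+O(n^{-2}).$$
Divide by $W$ and use $W'/W=1-O(1/n)$. Since $\sigma$ is arbitrary, this gives the bound on the norm.

b) A clean cluster is linked only to its own seeds, so it sends them mass $1-O(1/n)$. There are at most $3l/k$ of them, so one receives more than $k/(4l)$. $\Box$

*Proof of Prop. 6.* Apply Prop. 5 with $4\epsilon<\rho(1-\rho)$. The surviving templates of a clean cluster $i$ lie within $\epsilon$ of $\rho P_i$, and so within $2\epsilon$ of each other. Every other surviving template has correlation at most $\rho^2+\epsilon$ with $P_i$. It is therefore at distance at least $\rho(1-\rho)-2\epsilon>2\epsilon$ from them.

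If each of the $k-U$ clean clusters contains a kept seed, then at most $U$ of them contain more than one, and we are done.

Otherwise some clean cluster has a survivor but no kept seed. Then exactly $k$ seeds are kept. The template of this survivor is at distance more than $2\epsilon$ from all kept templates. By the rule in Step 5, the kept templates are therefore more than $2\epsilon$ apart, so no clean cluster contains two kept seeds. At most $3lU/k$ kept seeds belong to unclean clusters, and the claim follows. $\Box$

*Proof of Prop. 7.* The power series $\psi(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$ gives $C_2\le\rho^2C$. Hence $\rho^2>1/2$. Put $g'=2\rho^2-\rho>0$. By convexity, $\psi(\rho)+\psi(g')\ge2C_2>2R$. Take $\gamma$ so small that
$$\psi(\rho-\gamma)+\psi(g')>2R.\tag{A.3}$$

*Finding the pair.* Let $y_i$ be the first seed of cluster $i$. For a small $\zeta>0$ and $i\le k/2<j$, let $E_{ij}$ be the event
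$$\langle y_i,P_i\rangle\ge\rho+\zeta,\qquad\langle y_i,P_j\rangle\ge\rho+\zeta,\qquad\langle P_i,P_j\rangle\ge\rho^2 .$$
The first inequality is a binomial tail event whose exponent tends to zero with $\zeta$. The second is independent of it and has probability $e^{-n\psi(\rho+\zeta)-o(n)}$. Given these two correlations, the mean of $\langle P_i,P_j\rangle$ is their product. As $\langle P_i,P_j\rangle\le1$, the third inequality has conditional probability at least $(\rho+\zeta)^2-\rho^2$. Since $2R>C$, for small $\zeta$ the expected number $\mu$ of events $E_{ij}$ that occur is exponentially large.

By symmetry, the probability of $E_{ij}$ given $P_j$ does not depend on $P_j$. So two events with different first indices are independent. Also $\Pr(E_{ij'}\mid E_{ij})\le e^{-nC}$ for $j'\ne j$. The variance of the count is thus at most $\mu(1+ke^{-nC})\le2\mu$, and w.h.p. at least $\mu/2$ of the events occur.

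Given $E_{ij}$, the following hold w.h.p. for $J=\{i,j\}$.

1. All seeds of $S_i\cup S_j$ other than $y_i$ have correlation at most $\rho+\zeta/2$ with $P_i$ and with $P_j$.
2. No crossing involves one cluster in $J$ and one outside $J$.
3. All templates outside $J$ have correlation at most $\rho^2$ with $P_i$ and with $P_j$.
4. If a crossing involves two clusters outside $J$, both of their templates have correlation at most $g'$ with $P_i$.
5. $J$ is quiet.

Item 1 follows from (3.3), items 2 and 3 from (3.1), and item 5 from Prop. 3c. For item 4, the clusters outside $J$ are independent of $E_{ij}$, and their law is invariant under a common change of signs. So the expected number of violations is at most $2lke^{-n\psi(\rho-\gamma)}e^{-n\psi(g')}$, which is exponentially small by (A.3).

By Markov's inequality, w.h.p. fewer than $\mu/2$ pairs satisfy $E_{ij}$ and violate one of these items. We can therefore fix a pair satisfying $E_{ij}$ and all five items. Put $y=y_i$.

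*First round.* By item 1 and Prop. 1d, outside mass $O(n\tau)$, the examples of $S_i\cup S_j$ satisfy $\langle x,y-y'\rangle\ge\rho\zeta/4$ for all other seeds $y'$ of these two clusters. By (3.5), those seeds together receive mass $O(n^{-2})$ from the two clusters. By item 2 and Prop. 4, each receives $O(n^{-2})$ from elsewhere. So they all starve, and no survivor other than $y$ is linked to $i$ or $j$.

Again by Prop. 4, $y$ receives all but $O(1/n)$ of both clusters, and mass $O(n^{-2})$ from elsewhere. Prop. 1a and 1c give $\|T_y^{(1)}-\rho\bar P_J\|\le\epsilon$.

*Distance to other survivors.* Put $d=\rho(1-\rho)$, and let $y'\ne y$ be a survivor. If $y'$ is linked only to its home $h$, then by item 3,
$$\|\rho P_h-\rho\bar P_J\|\ge\rho\langle P_h,P_h-\bar P_J\rangle\ge(1+\rho)d .$$
Otherwise every cluster linked to $y'$ is involved in a crossing outside $J$. Then by item 4,
$$\Big\langle P_i,\ \rho\bar P_J-\rho\sum_h\alpha_{y'h}P_h\Big\rangle\ge\rho\Big(\frac{1+\rho^2}2-g'\Big)=\frac{1+3\rho}2\,d .$$
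Since $\rho^2>1/2$, Prop. 5a gives in both cases
$$\|T_y^{(1)}-T_{y'}^{(1)}\|\ge\tfrac32d-2\epsilon.\tag{A.4}$$

*Pruning keeps $y$.* Call two true templates *close* if their correlation is at least $\rho-2\gamma$. These events are pairwise independent, with probability $\pi=e^{-n\psi(\rho-2\gamma)-o(n)}$. Their expected number $\mu'=\binom k2\pi$ is exponentially large. The expected number of close pairs that meet another close pair is at most $2k\pi\mu'\le e^{-cn}\mu'$. By the inequalities of Chebyshev and Markov, w.h.p. there are at least $\mu'/3$ disjoint close pairs. By Prop. 3b, w.h.p. this exceeds the number of crossings.

Group the survivors as follows. Those linked to only one cluster are grouped by cluster, and the two groups of each of the disjoint close pairs are joined. Each remaining survivor forms its own group, and there are no more of these than there are crossings. We obtain fewer than $k$ groups. The templates within a group are at distance at most
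$$\rho(1-\rho+2\gamma)+2\epsilon\le\tfrac54d+2\epsilon .$$
If all survivors are kept, so is $y$. Otherwise Step 5 chooses two survivors from the same group. When it chooses the second, every unchosen template is within $\frac54d+2\epsilon$ of a chosen one. For $\epsilon<d/16$, (A.4) shows that $y$ has already been chosen. $\Box$

*Proof of Prop. 8.* Let $y'\ne y$ be kept. By (3.5) with $\beta'=b/\rho$, Prop. 5a and Jensen's inequality,
$$p_{y'}^{(2)}(x)\le e^{(b/\rho)n(\epsilon-\langle x,T_y^{(1)}\rangle)}\sum_{h\notin J}\alpha_{y'h}\,e^{bn\langle x,P_h\rangle}.$$
For $i\in J$, Prop. 1d gives $\langle x,\bar P_J\rangle\ge\rho^2-\epsilon$ on $S_i$ outside mass $2\tau$. For those examples $\langle x,T_y^{(1)}\rangle\ge\rho^3-2\epsilon$. Sum over $y'$, using $\sum_{y'}\alpha_{y'h}=O(n)$. If $3\epsilon\le2\rho\theta$, we get
$$1-p_y^{(2)}(x)\le O(n)\,e^{bn(g-\rho^2+3\epsilon/\rho)}F_J(x)\le O(n)\,e^{-2b\theta n}F_J(x).$$
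Since $J$ is quiet, $\nu_i(1-p_y^{(2)})\le2\tau+O(n)e^{-b\theta n}\le3\tau$. $\Box$

*Proof of Prop. 9.* The random events used below do not depend on the choice of the round.

Remove from $A$ the seeds with weight above $e^{\eta n}/k$. There are at most $ke^{-\eta n}$ of them, and the remaining weights have ratios at most $\Lambda=4le^{\eta n}/k$. If $A$ is now too small for Prop. 2, there is nothing to prove. Let $t$ be $\min\{g,\tanh(\beta u)\}$, rounded down to a multiple of $1/n$. Call an example *covered* if it satisfies the inequality in Prop. 2 for $A$ and $t$.

*A pointwise bound.* Let $x$ be covered, let $y\in A$, and put $z=\langle x,y\rangle-t+\eta+2\eta/u_0$. For each of the seeds $y'$ counted in Prop. 2,
$$\langle x,T_y-T_{y'}\rangle\le uz.$$

If $\tanh(\beta u)\le g$, then $\beta u=\operatorname{artanh}t+O(1/n)$. Keeping only these $y'$ in the denominator of $p_y$ gives
$$p_y(x)\le\Lambda e^{-n(R-\psi(t)-\eta)}e^{\beta unz}.$$
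If $\tanh(\beta u)>g$, then $\psi(t)=R-O(1/n)$. There is at least one such $y'$, so
$$p_y(x)\le\Lambda e^{nz\operatorname{artanh}t}.$$
Here we use $\beta u\ge\operatorname{artanh}t$ when $z<0$, and $p_y\le1$ when $z\ge0$.

Put $K=3+b(1+2/u_0)$. By (3.2), in both cases and for large $n$,
$$p_y(x)\le\phi_{t,y}(x),\qquad\text{where }\ \phi_{t,v}=\min\{1,\ e^{K\eta n}L_{t,v}/k\}.$$

*Each cluster contributes little.* Fix $g_0\in(\rho\kappa,g)$, and choose $\eta$ so that
$$K\eta<\min\{R-\psi(g_0),\ \epsilon^2/8\}.$$
If $\langle x,y\rangle\le g_0$, then $L_{t,y}(x)\le e^{n\psi(g_0)}$, by (3.2) and the convexity of $\psi$. For an ordinary seed $y$, Prop. 1d gives $\langle x,y\rangle\le g_0$ on each $S_i$ outside mass $\tau$. Therefore
$$\nu_i(\phi_{t,y})\le2\tau\quad\text{for all }i.\tag{A.5}$$

*The contributions average to $ty$.* For fixed $t$ and $v,\sigma\in\Omega$, put
$$X_i=\nu_i\big(\phi_{t,v}\,\mathbf 1\{\langle\sigma,x-tv\rangle>\epsilon/2\}\big).$$
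Applying (3.3) to the product distribution with mean $tv$ gives $\sum_i\mathbb EX_i\le e^{K\eta n-\epsilon^2n/8}$. By (3.4) with parameter $2n$, w.h.p. $\sum_i\min\{X_i,2\tau\}=O(n^{-2})$ for all of the at most $(n+1)4^n$ triples $(t,v,\sigma)$. By (A.5), the truncation has no effect when $v$ is an ordinary seed.

The uncovered examples have mass at most $ke^{-cn}$, so all but $n^2ke^{-cn}$ seeds receive mass at most $n^{-2}$ from them. Let $y\in A$ be such a seed. Then (A.5) proves a). If $y$ receives total mass $W$, then for every $\sigma\in\Omega$,
$$W\langle\sigma,T_y^{\rm new}-ty\rangle\le W\epsilon/2+O(n^{-2}).$$
When $W\ge k/(4l)$, this proves b). $\Box$

*Proof of Prop. 10.* Take a small $\epsilon$ with $\psi(\rho-\epsilon)>R$. For each $v\in\Omega$, let $B_v$ be the set of examples with $\langle x,v\rangle\ge\rho-\epsilon$. If $B_v$ has mass at least $1-\rho/8$, output its rounded mean.

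Call cluster $i$ *near* $v$ if $\langle P_i,v\rangle\ge1-2\epsilon/\rho$. By Prop. 1d, a cluster that is not near $v$ puts mass at most $\tau$ in $B_v$. By (3.1) and (3.4), applied to the contributions truncated at $\tau$, w.h.p. such clusters contribute $O(n^{-2})$ in total, for every $v$.

So $v$ produces no output if no cluster is near it. If exactly one cluster $i$ is near $v$, any output is $P_i$, by Prop. 1a and 1c. Moreover, $v=P_i$ does produce an output, by Prop. 1d.

Thus all errors come from vectors near two or more clusters, and each such vector causes at most two errors. The expected number of these vectors is at most $2^nk^2e^{-2n\psi(1-2\epsilon/\rho)}$. For small $\epsilon$ this is at most $ke^{-cn}$, and it is at most $e^{-cn}$ if $2R<\ln2$. Apply Markov's inequality. $\Box$

*Proof of Prop. 11.* The function $\Gamma(t)=(1-q)\ln(1+t\rho)+q\ln(1-t\rho)$ satisfies $\Gamma(\rho)=C_2+\rho(1-\rho)\operatorname{artanh}(\rho^2)$. Choose $t\in(0,\rho)$ with $\Gamma(t)>R$, and put $\beta=\operatorname{artanh}t$.

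For large $K$, the denominator of $p_y(x)$ is $1+o(1)$ uniformly. Also for large $K$, the Chernoff bound shows that w.h.p. the mass of $S_i$ at $x$ is $(1+o(1))\Pr(x\mid P_i)$, for all $i$ and $x$. So up to $o(1)$ in each coordinate, $T_y^{\rm new}$ is the mean of the distribution proportional to
$$\sum_iL_{t,y}(x)\Pr(x\mid P_i).$$
The $i$th term has total mass $L_{t\rho,y}(P_i)$. For the home $h$ of $y$ and any fixed $\epsilon>0$, this is at least $e^{n(\Gamma(t)-\epsilon)}$ w.h.p., by (3.3). The other terms have expected total mass less than $k$, so w.h.p. they are negligible in comparison.

In coordinate $s$, the normalized home term has mean $\tanh(P_h(s)\operatorname{artanh}\rho+\beta y(s))$. Since $t<\rho$, this has the sign of $P_h(s)$ and is bounded away from zero. Markov's inequality over the $l$ seeds completes the proof. $\Box$
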